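# Outlier Removal that Leaves Misspecification Tests Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Removing outliers usually invalidates subsequent misspecification tests, and the known corrections depend on the test and on the removal procedure. We show that corrections can be avoided in normal regression with fixed regressors. Delete one observation at random, with probability proportional to its squared least squares residual, then refit and repeat. The standardized residuals of the retained observations have exactly the distribution they would have for a sub-sample chosen in advance, independently of the fit and of the deleted values. This holds for every sample size and design. If there are outliers, independent of the good errors, it holds conditionally on their removal. We characterize the rules with this property. Under a rank condition on the design, those deleting a single observation must use probabilities that are quadratic in the residuals.

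Two further questions are answered. First, we find the sharp price of exactness. Consider a bounded, non-degenerate design of fixed dimension with up to $m\to\infty$ outliers, where the limit of $m/n$ is below one half. An exact rule that retains a fraction $\rho$ of the good observations can remove all outliers beyond $(2\gamma\log m)^{1/2}$ standard deviations if $\gamma>\rho^2/(1-\rho^2)$. No exact rule can do so if $\gamma<\rho^2/(1-\rho^2)$.

Second, we consider a fixed number of stationary or non-stationary regressors, under fourth moment conditions and without contamination. After deletion, the cumulant based normality test is asymptotically chi-square with the usual constants 3, 6, 24, while continuous non-normal errors remain non-normal.

## 1 Introduction

Applied regression often has three stages: outliers are removed, the model is refitted by least squares, and the residuals are checked. Berenguer-Rico and Nielsen [3, 4] show that the first stage invalidates the third. Even for normal errors without outliers, the usual kurtosis test has asymptotic size one after trimming. Using marked and weighted empirical processes, they derive new normalizations, which vary with the cut-off and the initial estimator. The White test is analyzed in the same way in [5]. This theory is asymptotic, and each combination of a test and a procedure needs its own derivation.

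Two other approaches are available. In the model of [2], the number of outliers is known and they lie outside the range of the good errors. Least trimmed squares then has standard asymptotic properties. In [6], exact inference on regression coefficients is obtained by conditioning on the selection event. This gives truncated reference distributions that again depend on the procedure.

We ask whether outliers can be removed in such a way that no residual based test needs a correction. They can. If $r_{jA}$ are the least squares residuals in the current sub-sample $A$, delete observation $j$ with probability

$$p_j=\frac{r_{jA}^2}{\sum_{i\in A}r_{iA}^2},\tag{1.1}$$

refit, and repeat. In a normal regression with fixed regressors, every statistic computed from the standardized residuals then keeps its finite sample null distribution. The investigator may look at the deleted observations and the successive fits before deciding when to stop.

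The reason is that the denominator in (1.1) is a function of the sufficient statistic. The harder questions are whether other rules share the property, and what it costs. We show that randomization and the quadratic form in (1.1) are forced when a single observation is deleted. We then determine how far away outliers must be for any exact rule to remove them, whether it is sequential or not. Rule (1.1) attains this threshold when the fraction of outliers vanishes. A variant attains it for any fraction below one half, subject to a condition on the design.

Some ingredients are known in other settings. Without regressors, (1.1) generates a size-biased permutation of gamma variables. Its independence structure is due to Patil and Taillie [10], and its representation by exponential clocks is reviewed in [11]. With regressors, the retained set turns out to follow the volume sampling distribution, and we use the telescoping argument of [7]. Random deletion with quadratic scores is a standard device for robust mean estimation [8]. The fact that Gaussian weights map a normal density to a normal density underlies the estimator of [15]. To our knowledge, the exactness of regression diagnostics under deletion and refitting, its converse and the threshold are new.

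Exact rules are characterized in §2. Their efficiency and their ability to remove outliers are the subject of §3, and normality testing in time series regressions is treated in §4. The two appendices contain the proofs.

## 2 Neutral Deletion Rules

### 2.1 Model and Notation

Consider the regression

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

with an $n\times k$ design matrix $X$ of rank $k$. The indices are divided into an unknown set $O$ of outliers, possibly empty, and the set $G$ of good observations.

**Assumption 2.1.** *The design $X$, the set $O$ and the values $y_j$, $j\in O$, are non-random and otherwise arbitrary. The errors $\varepsilon_i$, $i\in G$, are independent $\mathsf N(0,\sigma^2)$.*

Random designs and outliers are covered by conditioning, provided they are independent of the good errors.

For a set $A$ with $|A|>k$, let $r_A$ be the vector of least squares residuals from regressing $y_A$ on $X_A$. Define

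$$T_A=(X_A'y_A,\;y_A'y_A),\qquad Q_A=|r_A|^2,\qquad u_A=r_A/Q_A^{1/2},\qquad \nu_A=|A|-\operatorname{rank}X_A .$$

The fitted values and $Q_A$ are functions of $T_A$. The residual direction $u_A$ lies on the unit sphere $\mathbb S_A$ of the null space of $X_A'$. When $X_A$ has rank $k$, we write $W_A=(X_A'X_A)^{-1}$ and $\hat\beta_A=W_AX_A'y_A$. The subscript is dropped for the full sample.

A *deletion rule* is a family of measurable probabilities $\pi_A(y)=\mathsf P(S=A\mid y)$ for the retained set $S$, where $|S|>k$. We call the rule **neutral** if each $\pi_A(y)$ depends on $y$ only through $(T_A,y_{A^c})$.

### 2.2 Exact distributions

Neutrality is necessary and sufficient for the classical distribution theory of residuals to survive deletion.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(a) Suppose the rule is neutral, and let $A\subset G$ have $\mathsf P(S=A)>0$. Given $S=A$, the direction $u_A$ is uniform on $\mathbb S_A$ and independent of $(T_A,y_{A^c})$.*

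*(b) Conversely, if this conclusion holds for $O=\emptyset$ and one value of $(\beta,\sigma)$, then the rule is neutral outside a Lebesgue null set.*

A *residual test* of size $\alpha$ assigns to each $A$ a rejection region in $\mathbb S_A$ with uniform measure $\alpha$. The region may depend on $X$ and on other fixed covariates. Examples are the skewness, kurtosis, Shapiro–Wilk, White and Durbin–Watson tests, with the finite sample critical values for the design $X_A$.

**Corollary 2.2.** *Let Assumption 2.1 hold and let the rule be neutral. A residual test of size $\alpha$, applied to the retained sample, has conditional size $\alpha$ given $S$ whenever $S\cap O=\emptyset$. Hence*

$$|\mathsf P(\text{reject})-\alpha|\le \mathsf P(S\cap O\ne\emptyset).\tag{2.2}$$

It remains to find neutral rules that respond to the residuals. A *quadratic procedure* starts from the full sample and deletes one observation at a time. When the current set is $A$, it deletes $j\in A$ with probability

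$$p_j=a_j+(x_j'b)\,r_{jA}+\kappa\, r_{jA}^2,\tag{2.3}$$

and it stops with the remaining probability. The coefficients $a_j,b,\kappa$ can be any measurable functions of $T_A$ and of the list of indices and values deleted so far, as long as (2.3) defines probabilities. The procedure stops at the latest when $|A|=k+1$.

**Theorem 2.3.** *(a) Every quadratic procedure is neutral.*

*(b) Suppose $X$ contains three disjoint groups of $k+2$ rows, each of rank $k$. If a neutral rule deletes at most one observation, then for almost every $y$ its deletion probabilities have the form (2.3), with coefficients depending only on $T$.*

Part (b) has two consequences. First, a polynomial that takes only the values 0 and 1 is constant. A non-randomized neutral rule of this kind therefore ignores the residual direction, so it cannot identify an outlier. Second, suppose exactly one observation is deleted and $a_j=0$ for all $j$, so that observations on the fitted plane are safe. Non-negativity gives $x_j'b=0$, and then $\kappa=1/Q$. Rule (1.1) is the only possibility.

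**Example 1.** The **squared residual rule** applies (1.1) until $h$ observations remain. If the denominator vanishes, we delete uniformly at random, here and in the next example.

**Example 2.** The **pilot rule** first deletes a pilot sample. Each observation enters it independently with probability $n^{-1/2}$, up to a maximum of $n-h$ observations. Let $\tilde\beta$ minimize the $q$-quantile of the absolute residuals in the pilot. For $q=1/2$ this is the least median of squares estimator [13]. Further observations are then deleted with probabilities proportional to $(y_j-x_j'\tilde\beta)^2$ until $h$ remain. Expanding the square shows that, given the pilot indices, this is a quadratic procedure. A mixture of neutral rules with weights not depending on $y$ is neutral, so the pilot rule is neutral.

**Example 3.** The **$F$ statistic** for adding fixed regressors to (2.1) is a function of $u_S$. Thus, the textbook $F$ test of a linear hypothesis satisfies Corollary 2.2 when the neutral rule is run in the restricted model. This is an exact version of the hypothesis-blind exclusion advocated in [1].

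**Remark 1.** The decision to stop may use the deleted values and the successive least squares fits. It may not use the individual retained residuals. In particular, deleting until a normality test accepts is not covered.

## 3 The Price of Exactness

### 3.1 Efficiency without outliers

Neutrality preserves the law of $u_S$, but not the laws of $\hat\beta_S$ and $Q_S$. For the squared residual rule, the whole deletion path has a simple distribution.

Let $S_s$ be the set left after $s$ deletions, and let $B_s=1-Q_{S_s}/Q_{S_{s-1}}$. Put $d=n-h$, $\nu_0=n-k$ and $\nu=h-k\geq1$.

**Theorem 3.1.** *Let Assumption 2.1 hold with $O=\emptyset$, and apply the squared residual rule. The statistic $T$, the ordered list of deleted indices and $B_1,\dots,B_d$ are mutually independent, with*

$$B_s\sim\mathsf{Beta}\Big(\frac32,\frac{\nu_0-s}{2}\Big),\qquad \mathsf P(S=A)=\binom{\nu_0}{d}^{-1}\frac{\det X_A'X_A}{\det X'X}\quad\text{for }|A|=h .$$

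*Moreover, $\mathsf E\hat\beta_S=\beta$ and*

$$\mathsf EQ_S=\sigma^2\frac{\nu(\nu+1)(\nu+2)}{(\nu_0+1)(\nu_0+2)},\qquad \mathsf{Var}\,\hat\beta_S\preceq\sigma^2\Big(1+\frac{3d}{n-k+2}\Big)(X'X)^{-1}.\tag{3.1}$$

*The variance bound is an equality if every set of $h$ rows of $X$ has rank $k$.*

**Remark 2.** The usual standard errors from the retained sample are too small, and (3.1) supplies the correction. Any stopping rule based on $B_1,B_2,\dots$ is neutral. Without outliers, the number of observations it deletes has a known distribution that depends on the design only through $n-k$.

### 3.2 A finite sample bound with outliers

We next bound the right hand side of (2.2). Let $|O|=m$ and $k<h\le n-m$. Suppose every $A\subset G$ with $|A|\ge h$ has a design of rank $k$. Measure the joint leverage of $i$ outliers by

$$\mu_i=\max\{\lambda_{\max}(X_CW_AX_C'):\ A\subset G,\ |A|\ge h,\ C\subset O,\ |C|=i\}.$$

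**Theorem 3.2.** *In this setting, let Assumption 2.1 hold. Suppose that, for some $\Delta,R>0$, every outlier satisfies $|y_j-x_j'\beta|\ge\sigma\{\Delta+(\mu_1R)^{1/2}\}$. Then the squared residual rule satisfies*

$$\mathsf P(S\cap O\neq\emptyset)\le \mathsf P(\chi^2_{n-m}>R)+\mathsf P\Big(\sum_{i=1}^mL_i>n-m-h\Big),$$

*where the $L_i$ are independent geometric variables on $\{0,1,\dots\}$ with means $\mu_i+(1+\mu_i)^2R/(i\Delta^2)$.*

In the location model $\mu_i=i/h$. With $R$ and $h$ of order $n$, the sum of the means is of order $m^2/n+n(1+\log m)/\Delta^2$. This is the number of good observations that it suffices to give up. The bound is weak for outliers with high joint leverage, which can mask themselves in a least squares fit. This is the reason for introducing the pilot rule.

### 3.3 The sharp threshold

From here on $m$ is only an upper bound on the number of outliers.

**Assumption 3.1.** *The dimension $k$ is fixed and, as $n\to\infty$,*

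*(i) sizes: $m\to\infty$, $m/n\to\omega\in[0,1/2)$ and $h/(n-m)\to\rho\in(0,1)$;*

*(ii) regressors: the first regressor is an intercept and $\max_i|x_i|=\mathrm O(1)$;*

*(iii) identification: there are $q<1-\omega$ and $c>0$ such that, for large $n$,*

$$\max_{|b|=1}\#\{i:|x_i'b|\le c\}\le(q-\omega-c)n .$$

Condition (iii) holds with $q=1/2$, for every $\omega<1/2$, in the location model. The same is true almost surely for bounded i.i.d. regressors with $\mathsf P(x_i'b=0)=0$ for all $b\ne0$.

For $\gamma>0$, define the worst case failure probability of a rule by

$$\mathcal R_n(\gamma)=\sup\,\mathsf P(S\cap O\ne\emptyset).$$

The supremum is over all configurations in Assumption 2.1 with $|O|\le m$ and $|y_j-x_j'\beta|\ge\sigma(2\gamma\log m)^{1/2}$ for $j\in O$.

**Theorem 3.3.** *Let $\gamma^*=\rho^2/(1-\rho^2)$.*

*(a) Let Assumption 3.1(i) hold and let $\gamma<\gamma^*$. Then $\mathcal R_n(\gamma)\to1$ for every sequence of neutral rules retaining at least $h$ observations.*

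*(b) Let Assumption 3.1 hold and let $\gamma>\gamma^*$. Then $\mathcal R_n(\gamma)\to0$ for the pilot rule with $q$ as in (iii). If $\omega=0$, the same holds for the squared residual rule.*

Above the threshold, Corollary 2.2 shows that the size error vanishes uniformly over all residual tests and all these configurations. The rules do not use $\sigma$ or the actual number of outliers. Part (a) covers rules that delete many observations at once, and even rules that know $\beta$ and $\sigma$.

Equivalently, for outliers at $\Delta$ standard deviations, the critical fraction of good observations that an exact rule can keep is

$$\rho=(1+2\Delta^{-2}\log m)^{-1/2}.$$

Table 1 gives numerical values. The variance factor for least trimmed squares is $1/\tau_2^c$ in the notation of [3]. That procedure rejects more sharply, and loses more efficiency for a given $\rho$.

**Table 1:** Threshold, and limiting variance relative to least squares without outliers.

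| $\rho$ | 0.50 | 0.75 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| critical $\Delta/(2\log m)^{1/2}$ | 0.58 | 1.13 | 2.06 | 3.04 | 7.02 |
| variance, squared residual rule | 2.50 | 1.75 | 1.30 | 1.15 | 1.03 |
| variance, least trimmed squares | 14.0 | 3.62 | 1.78 | 1.39 | 1.09 |

**Remark 3.** When $\rho^2<1/2$, the threshold lies inside the range of the good errors, so no gap between outliers and good observations is needed. On the other hand, the lower bound concerns exact rules only. If asymptotic validity is enough, outliers well beyond $\sigma(2\log n)^{1/2}$ can be cut off with almost no loss of good observations.

## 4 Testing for Normality in Dynamic Regressions

Theorem 2.1 does not apply when the regressors depend on past errors. We show that the usual normality test is still asymptotically valid in the martingale setting of [3]. We also check that deletion does not create normality where there was none.

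**Assumption 4.1.** *There are no outliers, $k$ is fixed and $h=\lceil\rho n\rceil$ with $\rho\in(0,1)$. Further,*

*(i) errors: for a filtration $\mathcal F_i$, the variables $\varepsilon_{i-1},x_i$ are $\mathcal F_{i-1}$-measurable, while $\varepsilon_i/\sigma$ is independent of $\mathcal F_{i-1}$ and has a continuous distribution function $\mathsf F$ with finite fourth moment;*

*(ii) regressors: for non-random invertible matrices $N$, the vectors $\bar x_i=n^{1/2}N'x_i$ have first coordinate one and satisfy*

$$n^{-1}\textstyle\sum_{i=1}^n\mathsf E|\bar x_i|^4=\mathrm O(1),\qquad (n^{-1}\sum_{i=1}^n\bar x_i\bar x_i')^{-1}=\mathrm O_{\mathsf P}(1).$$

This allows stationary regressors, polynomial trends and random walks. Let $\hat v_i=r_{iS}/(Q_S/h)^{1/2}$ be the standardized residuals after the squared residual rule, and let $\hat\mu_p=h^{-1}\sum_{i\in S}\hat v_i^p$. No consistency factor is used.

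**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(a) If $\mathsf F$ is standard normal, then $(h/6)^{1/2}\hat\mu_3$ and $(h/24)^{1/2}(\hat\mu_4-3)$ converge jointly to independent standard normal variables. Their sum of squares is asymptotically $\chi^2_2$.*

*(b) For general $\mathsf F$ there are $t>0$ and $a\in\mathbb R$, depending only on $\mathsf F$ and $\rho$, with the following property. The empirical distribution function of the $\hat v_i$ converges uniformly, in probability, to the standardized version of the law*

$$d\mathsf F^*(u)\propto\exp\{-t(u-a)^2\}\,d\mathsf F(u).$$

*This limit is normal if and only if $\mathsf F$ is normal.*

In particular, the Kolmogorov–Smirnov distance from normality has a positive limit for every non-normal $\mathsf F$ covered by the assumption. By contrast, hard truncation discards all information on the shape of $\mathsf F$ beyond the cut-off.

## A Finite Sample Results

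### A.1 Neutrality

**Proof of Theorem 2.1:** Fix $A\subset G$ with $|A|>k$. The vector $r_A$ is spherically normal in the null space of $X_A'$, and is independent of the fitted values and of $y_{A^c}$. Thus $u_A$ is uniform and independent of $V=(T_A,y_{A^c})$. Also, $y$ is a function of $(u_A,V)$.

Given $S=A$, the pair $(u_A,V)$ has density $\pi_A(y)/\mathsf P(S=A)$ with respect to this product law. The conditional law is a product with uniform first factor if and only if the density is almost surely a function of $V$. This proves (a).

It also proves (b). When $O=\emptyset$, the law of $y$ has the same null sets as Lebesgue measure, and $\mathsf P(S=A)=0$ implies $\pi_A=0$ almost everywhere. □

Corollary 2.2 follows by conditioning on $S$.

**Proof of Theorem 2.3(a):** Since $X_A'r_A=0$, the probabilities (2.3) sum to $\sum_ja_j+\kappa Q_A$. The stopping probability is therefore a function of $T_A$ and the earlier deletions. The probability $p_j$ depends on these and on $y_j$.

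Now fix an ordered list $j_1,\dots,j_d$ with complement $A$. Before step $s$, the sufficient statistic of the current set is

$$T_A+\textstyle\sum_{l\ge s}(x_{j_l}y_{j_l},\,y_{j_l}^2).$$

Hence the probability of making these deletions, and that of then stopping, are functions of $(T_A,y_{A^c})$. Sum over the orderings. □

**Proof of Theorem 2.3(b):** 1. *A functional equation.* Fix $T$ with $Q>0$, so that $y=X\hat\beta+Q^{1/2}u$. Both $y_j$ and the sufficient statistic of the sample without $j$ are then functions of $u_j$. By neutrality $p_j=g_j(u_j)$ for bounded measurable functions $g_j$. The probability of no deletion depends only on $T$. Thus

$$\textstyle\sum_{j=1}^ng_j(u_j)=\text{constant},\qquad u\in\mathbb S.\tag{A.1}$$

The equation resembles that for the frame functions of Gleason [9], although his theorem is not used.

2. *Tangent fields.* Let $Z=Z(u)=(X,u)$, so that the tangent space of $\mathbb S$ at $u$ is the null space of $Z'$. Let $J_1,J_2,J_3$ be the three groups. Let $\Omega$ be the set of $u\in\mathbb S$ for which each $Z_{J_l}$ has rank $k+1$.

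For a group $J$, the map $u\mapsto u_J$ takes the null space of $X'$ onto $\mathbb R^J$, because the remaining rows have rank $k$. So the condition that $u_J$ lies in the column space of $X_J$ defines a subspace of codimension two. It follows that $\Omega$ is open, connected and of full measure.

On $\Omega$, any vector $w_{J^c}$ prescribed outside a group $J$ extends to a tangent vector, smoothly in $u$, through

$$w_J=-Z_J(Z_J'Z_J)^{-1}Z_{J^c}'w_{J^c}.\tag{A.2}$$

In particular, each coordinate $u_j$ has a non-vanishing differential on $\Omega$. The distributional derivative $\dot g_j$ can therefore be composed with $u_j$. This gives a distribution $\Gamma_j=\dot g_j(u_j)$ on $\Omega$, and the chain rule applies.

3. *Multipliers.* Differentiating (A.1) gives $w'\Gamma=0$ for each smooth tangent field $w$. Take the columns of $I-Z(Z'Z)^{-1}Z'$ as fields. Then $\Gamma=Z\theta$ for a $(k+1)$-vector $\theta$ of distributions. For each group $J$ we get

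$$\theta=(Z_J'Z_J)^{-1}Z_J'\Gamma_J .$$

The right hand side involves only $u_J$. Hence $\theta$ has zero derivative along every tangent field that vanishes on one of the groups.

4. *The multipliers are constant.* Let $w$ be any smooth tangent field. Define $w^1$ to be zero on $J_1$ and equal to $w$ outside $J_1\cup J_3$, and complete it on $J_3$ by (A.2). Then $w^1$ vanishes on $J_1$ and $w-w^1$ vanishes on $J_2$. By item 3, $\theta$ has zero derivative along $w$.

As $\Omega$ is connected, $\theta=(\theta_1',\theta_2)'$ is constant. Thus $\dot g_j(v)=x_j'\theta_1+\theta_2v$ on the interval $u_j(\Omega)$. Integrate and substitute $v=r_j/Q^{1/2}$. □

### A.2 The squared residual rule

**Proof of Theorem 3.1:** 1. *One step.* The proof of Theorem 2.3(a) applies to each ordered list of deletions. So, given the ordered history, the deleted values and $T_A$, the current direction $u_A$ is uniform.

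Write $f=|A|-k\ge2$ and $\ell_j=x_j'W_Ax_j$. An observation with $\ell_j=1$ has zero residual and is not deleted, so the rank remains $k$. If $\ell_j<1$, then $u_{jA}=(1-\ell_j)^{1/2}v$, where $v$ is symmetric and $v^2\sim\mathsf{Beta}\{1/2,(f-1)/2\}$.

Deleting $j$ reduces $Q_A$ by $r_{jA}^2/(1-\ell_j)$, so $B=v^2$. This happens with probability $(1-\ell_j)v^2$. Since $\mathsf Ev^2=1/f$, the conditional law of $(j,B)$ is

$$\frac{1-\ell_j}{f}\times\mathsf{Beta}\Big(\frac32,\frac{f-1}2\Big).$$

The first factor depends only on $A$ and the second only on the step number. This proves the independence and the law of $B_s$.

2. *Telescoping.* We have $1-\ell_j=\det X_{A\setminus j}'X_{A\setminus j}/\det X_A'X_A$. Multiplying along a path and summing over the $d!$ orderings gives the law of $S$, as in [7]. Likewise, $\mathsf EQ=\nu_0\sigma^2$ and $\mathsf E(1-B)=(f-1)/(f+2)$ give the formula for $\mathsf EQ_S$, and the corresponding formula at each earlier step.

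3. *The estimator.* Deleting $j$ changes $\hat\beta_A$ by $-W_Ax_jr_{jA}/(1-\ell_j)$. As $\mathsf Ev^3=0$, these changes are martingale differences. As $\mathsf Ev^4=3/\{f(f+2)\}$, their conditional variance is

$$\frac{3Q_A}{f(f+2)}U_A,\qquad U_A=\sum_{j\in A:\,\ell_j<1}W_Ax_jx_j'W_A\preceq W_A .$$

The Sherman–Morrison formula gives $\mathsf E(W_{A\setminus j}\mid A)=W_A+U_A/f$. Hence $\mathsf EW_A\preceq W(\nu_0+1)/(f+1)$ at the step with $f$ degrees of freedom.

Since $Q_A$ is independent of $A$, each step contributes at most $3\sigma^2W/(\nu_0+2)$ to the variance. If all sets of $h$ rows have rank $k$, then every $\ell_j<1$ and equality holds throughout. □

**Proof of Theorem 3.2:** 1. *The chance of deleting an outlier.* Condition on $y$, and suppose $\sum_{i\in G}\varepsilon_i^2\le\sigma^2R$. Let the current set be $A\cup C$, where $A\subset G$, $|A|\ge h$, $C\subset O$ and $|C|=i\ge1$. Put $\theta=y_C-X_C\hat\beta_A$ and $\Lambda=X_CW_AX_C'$.

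The Cauchy–Schwarz inequality gives $|x_j'(\hat\beta_A-\beta)|\le\sigma(\mu_1R)^{1/2}$ for $j\in C$. Thus $|\theta|^2\ge i\sigma^2\Delta^2$.

By the least squares updating formulas, the current residuals on $C$ are $(I+\Lambda)^{-1}\theta$. Also $Q_{A\cup C}=Q_A+D$, where $D=\theta'(I+\Lambda)^{-1}\theta\ge i\sigma^2\Delta^2/(1+\mu_i)$. Since $Q_A\le\sigma^2R$, the next deletion is an outlier with probability

$$\frac{\theta'(I+\Lambda)^{-2}\theta}{Q_A+D}\ge\frac{D}{(1+\mu_i)(\sigma^2R+D)}\ge\frac1{1+\mathsf EL_i}.$$

2. *Coupling.* We can therefore construct the $L_i$ so that at most $L_i$ good observations are deleted from sets that contain $i$ outliers and at least $h$ good observations. If an outlier survives, at least $n-m-h+1$ good observations are deleted. The first $n-m-h+1$ of them are deleted from such sets. Hence $\sum_iL_i>n-m-h$. □

## B Asymptotic Results

We take $\beta=0$ and $\sigma=1$. For the two specific rules this is justified by equivariance, and for the lower bound it is a change of coordinates. Let $Z$ denote a standard normal variable and put $\Phi_0(t)=\mathsf P(|Z|\le t)$.

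We use a standard maximal inequality; see [12, §7] and [14, Theorems 2.6.7, 2.14.1]. If $\xi_1,\dots,\xi_n$ are independent and $\mathcal C$ is a suitably measurable VC-subgraph class with envelope $\bar f$, then

$$\mathsf E\sup_{f\in\mathcal C}\Big|\sum_{i=1}^n\{f(\xi_i)-\mathsf Ef(\xi_i)\}\Big|\le C\Big\{\sum_{i=1}^n\mathsf E\bar f^2(\xi_i)\Big\}^{1/2},\tag{B.1}$$

where $C$ depends only on the VC index. Our classes consist of a fixed function times indicators of slabs or half-spaces in a fixed dimension, possibly with one fixed member subtracted.

### B.1 The lower bound

**Proof of Theorem 3.3(a):** 1. *Random contamination.* Let $\Delta^2=2\gamma\log m$ and $p=\mathsf P(|Z|>\Delta)\le2m^{-\gamma}$. Put each index in $O$ independently with probability $\eta=(m-m^{2/3})/n$. Draw the outlier errors independently from the law of $Z$ given $|Z|>\Delta$.

Then $\mathsf P(|O|>m)\to0$ and $|G|=n-m+\mathrm o_{\mathsf P}(n)$. It suffices to show that the event $\mathcal E=(S\cap O=\emptyset)$ has vanishing probability. Theorem 2.1 applies on $\mathcal E$, conditionally on $O$ and $y_O$.

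Since $\gamma<\gamma^*$, we can choose $s\in(0,\rho)$ with $\gamma(s^{-2}-1)<1$. Define $\mathcal A=(Q_S\ge s^2\nu_S)$.

2. *The retained scale cannot be small.* Choose $\delta>0$ so small that $\rho\Phi_0(\delta)>\Phi_0(\delta s)$. On $\mathcal E$, the conditional law of $u_S$ is that of $(I-H)\xi/|(I-H)\xi|$, where $\xi$ is a standard normal vector and $H$ is a projection of rank at most $k$. As $|H\xi|=\mathrm O_{\mathsf P}(1)$, the Law of Large Numbers gives

$$\#\{i\in S:\nu_S^{1/2}|u_{iS}|\le\delta\}\ge h\Phi_0(\delta)+\mathrm o_{\mathsf P}(n).$$

On $\mathcal E\cap\mathcal A^c$, all these observations are good and satisfy $|\varepsilon_i-x_i'b|\le\delta s$ for a common $b$. However, $\mathsf P(|Z-a|\le\delta s)\le\Phi_0(\delta s)$ for all $a$. Thus (B.1) gives

$$\sup_b\#\{i\in G:|\varepsilon_i-x_i'b|\le\delta s\}\le(n-m)\Phi_0(\delta s)+\mathrm o_{\mathsf P}(n).$$

By the choice of $\delta$, it follows that $\mathsf P(\mathcal E\cap\mathcal A^c)\to0$.

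3. *Neutrality forces a normal tail.* Work on $\mathcal E\cap\mathcal A$, and condition on $O,y_O,S,T_S$. For $j\in S$, the error $\varepsilon_j$ equals its fitted value plus $\{Q_S(1-\ell_j)/\nu_S\}^{1/2}v$. Here $\ell_j$ is the leverage in $S$, and $v$ has density proportional to $(1-v^2/\nu_S)_+^{(\nu_S-3)/2}$.

This density is symmetric and unimodal, so the shift by the fitted value cannot decrease $\mathsf P(|\varepsilon_j|>\Delta)$. Its ratio to the standard normal density tends to one uniformly for $v^2=\mathrm O(\log n)$. At least $h/2$ members of $S$ have $\ell_j\le2k/h$. For each of them, $|\varepsilon_j|>\Delta$ has conditional probability at least $m^{-\gamma/s^2-\mathrm o(1)}$. With $K=\#\{j\in S:|\varepsilon_j|>\Delta\}$, we get

$$\mathsf E(K1_{\mathcal E})\ge(h/2)\,m^{-\gamma/s^2-\mathrm o(1)}\,\mathsf P(\mathcal E\cap\mathcal A).\tag{B.2}$$

4. *The rule cannot tell this tail from the outliers.* Given $y$, the events $(j\in O)$ are independent of each other and of $S$. They have probability $\varpi=\eta/\{\eta+(1-\eta)p\}$ if $|\varepsilon_j|>\Delta$, and zero otherwise. Since $K\varpi(1-\varpi)^{K-1}\le1$,

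$$\mathsf E(K1_{\mathcal E})=\mathsf E\{K(1-\varpi)^K\}\le(1-\varpi)/\varpi\le p/\eta .$$

Combine this with (B.2), noting that $\eta h$ is of exact order $m$. The result is

$$\mathsf P(\mathcal E\cap\mathcal A)\le m^{\gamma(s^{-2}-1)-1+\mathrm o(1)}\to0.\qquad\square$$

### B.2 The pilot rule

**Proof of Theorem 3.3(b) for the pilot rule:** Take any admissible sequence of configurations. By passing to a subsequence, assume $|O|/n\to\omega'\le\omega$.

1. *Consistency of $\tilde\beta$.* By (B.1), the fraction of the pilot with $|y_i-x_i'b|\le t$ differs from

$$J_n(b,t)=n^{-1}\textstyle\sum_{i=1}^n\mathsf P(|y_i-x_i'b|\le t)$$

by $\mathrm o_{\mathsf P}(1)$, uniformly in $b,t$. Define $t_q$ by $(1-\omega')\Phi_0(t_q)=q$. Taking $b=0$ shows that the minimized quantile is at most $t_q+\mathrm o_{\mathsf P}(1)$.

For $|b|\ge L$ and a large constant $L$, Assumption 3.1(iii) gives, for large $n$,

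$$J_n(b,t_q+1)\le\omega+(q-\omega-c)+\mathsf P(|Z|\ge cL-t_q-1)+\mathrm o(1)\le q-c/2 .$$

Next let $0<\epsilon\le|b|\le L$. For large $n$, no outlier lies in the slab with $t=t_q+1$. At least $(1-q)n$ good observations have $|x_i'b|>c\epsilon$. The probability $\mathsf P(|Z-a|\le t)$ is strictly decreasing in $|a|$ and Lipschitz in $t$. Hence $J_n(b,t_q+\delta)\le q-\delta$ for some $\delta>0$, uniformly over these $b$.

Together, these bounds give $\tilde\beta=\mathrm o_{\mathsf P}(1)$.

2. *The second stage.* Take independent standard exponential variables $\zeta_j$, and delete $j$ at time $\zeta_j/(y_j-x_j'\tilde\beta)^2$. This generates the second stage of the rule.

Let $t_*=(\rho^{-2}-1)/2=1/(2\gamma^*)$, and choose $t<t_*$ with $2t\gamma>1$. Given the pilot, the other good observations survive to time $t$ independently. They do so with probabilities $(1+2t)^{-1/2}+\mathrm o_{\mathsf P}(1)$, uniformly. As $(1+2t)^{-1/2}>\rho$, the rule is still running at time $t$ with probability tending to one.

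The conditional expected number of outliers alive at time $t$ is at most $m^{1-2t\gamma+\mathrm o_{\mathsf P}(1)}$, which vanishes. □

### B.3 The squared residual rule in continuous time

We treat two settings together. One is Assumption 4.1, where we write $x_i$ for $\bar x_i$. The other is that of Theorem 3.3(b) with $\omega=0$. There we also attach auxiliary independent normal errors $\varepsilon_j$ to the indices in $O$, leaving $y_j$ unchanged. Assumption 4.1(i, ii) then holds, since Assumption 3.1(iii) bounds the eigenvalues of $X'X/n$ from below. In both settings $h/n\to\rho$.

Let the $\zeta_i$ be standard exponential variables, independent of each other and of the data. Let $S(t)$ be the set alive at time $t$ and let $b_t=\hat\beta_{S(t)}$. Delete $i$ when $\int_0^t(y_i-x_i'b_s)^2ds$ reaches $\zeta_i$. By lack of memory, the successive deletions follow (1.1). Thus $S=S(\tau)$, where $\tau$ is the first time that $|S(t)|=h$.

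Put $z_i=(\varepsilon_i,x_i')'$ and

$$M_t=\int_0^t(1,-b_s')'(1,-b_s')\,ds .$$

A good observation is alive at time $t$ exactly when $z_i'M_tz_i<\zeta_i$. So the whole history of refits acts through one positive semi-definite matrix.

To describe the limit, let $\varepsilon\sim\mathsf F$ and define a deterministic path $a_t$ by

$$w_t(u)=\exp\Big\{-\int_0^t(u-a_s)^2ds\Big\},\qquad\rho_t=\mathsf Ew_t(\varepsilon),\qquad a_t=\mathsf E\{\varepsilon w_t(\varepsilon)\}/\rho_t .\tag{B.3}$$

For bounded paths $a,\tilde a$, the weights differ by at most $C(1+|u|)\int_0^t|a_s-\tilde a_s|ds$. Also $|a_t|\le\mathsf E|\varepsilon|/\rho_t$. Picard iteration therefore gives a unique continuous solution for as long as $\rho_t$ stays away from zero.

Let $\bar a_t$ be the average of $a_s$ over $[0,t]$. Then $w_t(u)$ is proportional to, and bounded by, $\exp\{-t(u-\bar a_t)^2\}$. As $\mathsf F$ is continuous, the expectation of this bound vanishes as $t\to\infty$, uniformly in $\bar a_t$. Further, $\rho_t$ has a continuous negative derivative. So there are times $t_*<t^\dagger$ with $\rho_{t_*}=\rho$ and $\rho_{t^\dagger}=\rho/2$.

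For standard normal $\mathsf F$ we get $a_t=0$ and $\rho_t=(1+2t)^{-1/2}$, so that $t_*$ agrees with §B.2.

Let $\iota$ be the first unit vector. Define $M^0_t$ as $M_t$ with $a_s\iota$ in place of $b_s$, so that $\exp(-z_i'M_t^0z_i)=w_t(\varepsilon_i)$. Write $\mathsf E_{i-1}$ for expectation given $\mathcal F_{i-1}$.

**Lemma B.1.** *Suppose $n^{-1}\sum_i\mathsf E\phi^2(z_i)=\mathrm O(1)$. For fixed $t\le t^\dagger$, uniformly over positive semi-definite $M$,*

$$\Big|n^{-1}\sum_{i=1}^n\big[\phi(z_i)1_{(z_i'Mz_i<\zeta_i)}-\mathsf E_{i-1}\{\phi(z_i)w_t(\varepsilon_i)\}\big]\Big|\le\mathrm O_{\mathsf P}(1)\,(n^{-1/2}+|M-M^0_t|).$$

*The bound is also uniform in $t\le t^\dagger$ if $n^{-1}\sum_i\mathsf E\{\phi^2(z_i)\varepsilon_i^2\}=\mathrm O(1)$.*

**Proof of Lemma B.1:** 1. *The clocks.* The indicator is that of a half-space in $(z_iz_i',\zeta_i)$. Apply (B.1) conditionally on the data. Replacing the indicator by its conditional mean $\exp(-z_i'Mz_i)$ then costs $\mathrm O_{\mathsf P}(n^{-1/2})$, uniformly in $M$.

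2. *The matrix.* Both matrices are positive semi-definite. Replacing $M$ by $M_t^0$ therefore costs at most $|M-M_t^0|\,n^{-1}\sum_i|\phi(z_i)||z_i|^2$. This average is $\mathrm O_{\mathsf P}(1)$ by the Cauchy–Schwarz inequality.

3. *The martingale.* What remains is an average $Y(t)$ of martingale differences, with variance $\mathrm O(n^{-1})$.

For uniformity, use $\sup_t|Y(t)|\le|Y(0)|+\int_0^{t^\dagger}|\dot Y(t)|dt$. The Gaussian bound on $w_t$ gives

$$|\dot w_t(u)|=(u-a_t)^2w_t(u)\le C(1+|u|)(1+t^{-1/2}).$$

As $\dot Y(t)$ is also an average of martingale differences, $\mathsf E|\dot Y(t)|\le Cn^{-1/2}(1+t^{-1/2})$. This is integrable. □

**Lemma B.2.** *Let $\delta_t=b_t-a_t\iota$, $D_t=\int_0^t|\delta_s|^2ds$ and $e_n=n^{-1/2}+|O|/n$. Then $D_{t^\dagger}=\mathrm O_{\mathsf P}(e_n^2)$ and, uniformly in $t\le t^\dagger$,*

$$|M_t-M_t^0|=\mathrm O_{\mathsf P}(e_n),\qquad |S(t)|/n=\rho_t+\mathrm O_{\mathsf P}(e_n).$$

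*If $O=\emptyset$, then also $\sup_{t\le t^\dagger}|\delta_t|=\mathrm O_{\mathsf P}(n^{-1/2})$.*

**Proof of Lemma B.2:** 1. *Good observations.* Let $t^\circ$ be the smaller of $t^\dagger$ and the first time that $D_t=e_n$. For $t\le t^\circ$ we have $|M_t-M_t^0|\le CD_t^{1/2}$.

Apply Lemma B.1 to the entries of $xx'$ and $x\varepsilon$, which include $x$ and $1$. Dropping the auxiliary terms costs $\mathrm O_{\mathsf P}(|O|/n)$. Let $\Sigma_n=X'X/n$. Using (B.3) we get, uniformly in $t\le t^\circ$,

$$\Big|\frac1n\sum_{i\in G\cap S(t)}x_ix_i'-\rho_t\Sigma_n\Big|+\Big|\frac1n\sum_{i\in G\cap S(t)}x_i(\varepsilon_i-a_t)\Big|\le\mathrm O_{\mathsf P}(1)(e_n+D_t^{1/2}).\tag{B.4}$$

With probability tending to one, the first average is therefore at least $\rho\Sigma_n/4$ for all $t\le t^\circ$.

2. *Outliers.* Let $V_t=n^{-1}|\sum_{j\in O\cap S(t)}x_j(y_j-x_j'b_t)|$. The squared residual of observation $j$, integrated over its lifetime, is at most $\zeta_j$, however large $y_j$ is. By the Cauchy–Schwarz inequality,

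$$\int_0^{t^\dagger}V_t^2dt\le n^{-2}\sum_{j\in O}|x_j|^2\sum_{j\in O}\zeta_j=\mathrm O_{\mathsf P}(|O|^2/n^2).$$

3. *Gronwall's inequality.* The normal equations and (B.4) give, uniformly in $t\le t^\circ$,

$$|\delta_t|^2\le\mathrm O_{\mathsf P}(1)(e_n^2+D_t+V_t^2).\tag{B.5}$$

Integrate and apply Gronwall's inequality to get $D_{t^\circ}=\mathrm O_{\mathsf P}(e_n^2)$. Since $e_n\to0$, it follows that $t^\circ=t^\dagger$ with probability tending to one.

The claim on $|S(t)|$ follows from the top left entry in (B.4). The last claim follows from (B.5) with $V_t=0$. □

Lemma B.2 implies $\tau=t_*+\mathrm o_{\mathsf P}(1)$. Under Assumption 4.1, it further implies that $\tau-t_*$ and $M_\tau-M^0_{t_*}$ are $\mathrm O_{\mathsf P}(n^{-1/2})$.

**Proof of Theorem 3.3(b) for the squared residual rule:** Take any admissible sequence of configurations and let $\Delta^2=2\gamma\log m$. Here $a_t=0$. The triangle inequality in $L^2[0,\tau]$ gives, uniformly in $j\in O$,

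$$\int_0^\tau(y_j-x_j'b_t)^2dt\ge(\tau^{1/2}\Delta-|x_j|D_\tau^{1/2})_+^2=\{\gamma/\gamma^*+\mathrm o_{\mathsf P}(1)\}\log m .$$

On the other hand, $\max_{j\in O}\zeta_j\le\log m+\mathrm O_{\mathsf P}(1)$. As $\gamma>\gamma^*$, all outliers are deleted by time $\tau$ with probability tending to one. □

### B.4 Proof of Theorem 4.1

**Part (b).** Apply Lemma B.1 with $M=M_\tau$ and $t=t_*$, taking $\phi$ equal to $1_{(\varepsilon\le c)}$, $\varepsilon$ and $\varepsilon^2$. The distribution function and the first two moments of the retained errors converge in probability to those of $d\mathsf F^*=\rho^{-1}w_{t_*}d\mathsf F$. This law is continuous and has mean $a_{t_*}$.

The residuals are $\varepsilon_i-a_\tau-x_i'\delta_\tau$. They differ from $\varepsilon_i-a_{t_*}$ by $\mathrm o_{\mathsf P}(1)$ in empirical mean square. The stated convergence follows with $t=t_*$ and $a=\bar a_{t_*}$, and it is uniform because the limit is continuous.

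If $\mathsf F$ is normal, so is $\mathsf F^*$. If $\mathsf F^*$ is normal, then $\mathsf F$ has a density that is the exponential of a polynomial of degree at most two. Being integrable, this density is normal.

**Part (a).** Now $\mathsf F^*$ is $\mathsf N(0,\rho^2)$. Write $v_i=\varepsilon_i/\rho$ and $M^0=M^0_{t_*}$. Let $H_p$ be the Hermite polynomials, so that $H_3(v)=v^3-3v$ and $H_4(v)=v^4-6v^2+3$. The $\hat v_i$ have sample mean zero and sample variance one. Hence $\hat\mu_3$ and $\hat\mu_4-3$ are the averages of $H_3(\hat v_i)$ and $H_4(\hat v_i)$ over $S$. Let $p\in\{3,4\}$.

1. *Estimation error in the marks.* Lemmas B.1 and B.2 give $b_\tau=\mathrm O_{\mathsf P}(n^{-1/2})$ and $Q_S/h=\rho^2+\mathrm O_{\mathsf P}(n^{-1/2})$. Thus $\hat v_i=v_i+z_i'g$ with $g=\mathrm O_{\mathsf P}(n^{-1/2})$. Expanding the polynomial and using the fourth moments of $x_i$ gives

$$\sum_{i\in S}H_p(\hat v_i)=\sum_{i\in S}H_p(v_i)+p\,g'\sum_{i\in S}H_{p-1}(v_i)z_i+\mathrm O_{\mathsf P}(1).$$

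Under $\mathsf F^*$, the polynomial $H_{p-1}(v_i)$ is orthogonal to $1$ and $\varepsilon_i$. By Lemma B.1 the last sum is $\mathrm O_{\mathsf P}(n^{1/2})$, so the middle term is $\mathrm O_{\mathsf P}(1)$.

2. *Estimation error in the indicators.* For positive semi-definite $M$ with $|M-M^0|\le n^{-1/4}$, consider the functions

$$H_p(v_i)\{1_{(z_i'Mz_i<\zeta_i)}-1_{(z_i'M^0z_i<\zeta_i)}\}.$$

They vanish unless $|\zeta_i-z_i'M^0z_i|\le n^{-1/4}|z_i|^2$. Given the data, their envelope thus has second moment at most $2n^{-1/4}H_p^2(v_i)|z_i|^2$. By (B.1), their sum equals its conditional mean up to $\mathrm o_{\mathsf P}(n^{1/2})$, uniformly in $M$.

Expanding the exponential, the conditional mean is

$$-\operatorname{tr}\Big\{(M-M^0)\sum_{i=1}^nH_p(v_i)w_{t_*}(\varepsilon_i)z_iz_i'\Big\}+\mathrm O_{\mathsf P}(n)|M-M^0|^2 .$$

The entries of $z_iz_i'$ have degree at most two in $\varepsilon_i$, so they are orthogonal to $H_p(v_i)$ under $\mathsf F^*$. The sum is therefore a martingale of order $\mathrm O_{\mathsf P}(n^{1/2})$. At $M=M_\tau$ the whole expression is $\mathrm O_{\mathsf P}(1)$.

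3. *Distributions.* Items 1 and 2 give

$$\sum_{i\in S}H_p(\hat v_i)=\sum_{i=1}^nH_p(v_i)1_{(t_*\varepsilon_i^2<\zeta_i)}+\mathrm o_{\mathsf P}(n^{1/2}).$$

The summands on the right are i.i.d. with mean zero and variance $\rho\,p!$. They are uncorrelated for $p=3$ and $p=4$. Since $h/n\to\rho$, the Central Limit Theorem completes the proof. □
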